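\documentclass[11pt,a4paper]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,array,amsthm}

\newcommand{\MC}{\ensuremath{\textsc{MC}}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\coNP}{\ensuremath{\mathsf{co\mbox{-}NP}}}
\newcommand{\ParP}{\ensuremath{{\oplus}\mathsf{P}}}
\newcommand{\Logspace}{\ensuremath{\mathsf{Logspace}}}
\newcommand{\Ptime}{\ensuremath{\mathsf{P}}}
\newcommand{\Pspace}{\ensuremath{\mathsf{Pspace}}}
\newcommand{\FO}{\ensuremath{\mathbf{FO}}}
\newcommand{\tu}[1]{\mathbf{#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{\Large\bf Hexachotomy and Trichotomy in Model Checking Problems
with Generalised Quantifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
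We classify the expression complexity, on a fixed finite relational structure $A$,
of two families of logics built from finitely many arbitrary generalised
(Lindstr\"om) quantifiers. If the logic has both conjunction and disjunction, then
its model checking problem is in \Logspace\ or is complete for one of \Ptime, \NP,
\coNP, \ParP\ and \Pspace. All six cases occur, and the case can be computed from
$A$ and the tables of the quantifiers on $A$. If the logic has disjunction,
universal quantification and equality, then the problem is in \Ptime, is
\coNP-complete or is \Pspace-complete. These theorems extend Martin's dichotomies,
and the tetrachotomy of Madelaine and Martin, from $\exists$ and $\forall$ to all
quantifiers, monotone or not.
\end{abstract}

\section{Introduction}

Fix a structure $A$ and a logic $\mathcal{L}$. The \emph{model checking problem}
for $\mathcal{L}$ on $A$ is to decide whether a given sentence of $\mathcal{L}$ is
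true in $A$. Its complexity is what Vardi \cite{Vardi} calls an \emph{expression
complexity}. Martin \cite{Martin} asked how this complexity varies with a finite
$A$ when $\mathcal{L}$ is a positive fragment of first-order logic with one
quantifier, and he sorted twelve such fragments into three classes. The problems of
Class~I always lie in \Logspace. Class~II contains the constraint satisfaction
problem (CSP), its dual, and the logic $\{\vee,\forall,=\}$-\FO; for the last of
these he proved a dichotomy between \Ptime\ and \coNP-complete. The logics of
Class~III have both $\wedge$ and $\vee$, and for them he proved dichotomies between
\Logspace\ and \NP-complete or \coNP-complete. The existential case was found
independently by Hermann and Richoux \cite{HR}.

Much has been added since. Bulatov \cite{Bulatov} and Zhuk \cite{Zhuk} proved the
CSP dichotomy. Madelaine and Martin \cite{MM} allowed both quantifiers at once.
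Their classification covers $\{\vee,\exists,\forall,=\}$-\FO, and its main result
is a tetrachotomy for $\{\wedge,\vee,\exists,\forall\}$-\FO: each problem is in
\Logspace\ or is complete for \NP, \coNP\ or \Pspace. Bodirsky, Hermann and Richoux
\cite{BHR} treated $\{\wedge,\vee,\exists\}$-\FO\ on infinite structures. Bodirsky,
Kozik, Madelaine, Martin and Wrona \cite{BKMMW} gave a direct proof of the
tetrachotomy, and showed that on infinite structures the same problem is in
\Logspace, \NP-hard or \coNP-hard. Promise versions were introduced by Asimi, Barto
and Butti \cite{ABB}. All of this work keeps to $\exists$ and $\forall$. The
nearest work known to us on other quantifiers is that of Martin, Madelaine and
Stacho \cite{MMS}, who study the counting quantifiers $\exists^{\geq j}$, with
conjunction alone, on particular graphs such as cliques and cycles.

Here we lift the restriction on the quantifiers. We admit any finite set of
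generalised quantifiers in the sense of Lindstr\"om \cite{Lindstrom}. They may bind
several variables in several formulae, and they need not be monotone. Counting,
modular, majority, equicardinality and Henkin quantifiers are examples. For every
finite relational structure we prove the following.
\begin{itemize}
\item If the logic has $\wedge$ and $\vee$, then model checking is in \Logspace\ or
is complete for \Ptime, \NP, \coNP, \ParP\ or \Pspace, according to a decidable
criterion (Theorem~\ref{thm:six}). This extends the Class~III dichotomies and the
tetrachotomy. The classes \Ptime\ and \ParP\ do not appear in those results.
\item If the logic has $\vee$, $\forall$ and $=$, then model checking is in \Ptime,
\coNP-complete or \Pspace-complete (Theorem~\ref{thm:three}). This extends the
dichotomy for $\{\vee,\forall,=\}$-\FO.
\end{itemize}
The gap theorem of \cite{BKMMW} also extends. On any structure of finite relational
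signature, a logic made of $\wedge$, $\vee$ and finitely many quantifiers that each
take a single formula has its problem in \Logspace, or else hard for \NP, \coNP\ or
\ParP\ (Theorem~\ref{thm:infinite}).

Our logics need have no prenex form, no equality and no names for elements, so much
of the table of a quantifier may be invisible to sentences. The main step is to
identify the visible part. We define certain \emph{reachable} sets of parameters.
On the one hand, a sentence can simulate parameters from any reachable set. On the
other, the evaluation of a sentence never needs parameters from any other set. The
complexity is then determined by how the quantifiers act on the relations definable
from reachable sets. The kinds of action that matter correspond to the clones with
constants in Post's lattice \cite{Post}, which Lewis \cite{Lewis} used to classify
propositional satisfiability. Our hardness argument in the monotone case is the
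``breaking'' argument of \cite{BKMMW}, which builds on \cite{BHR}.

Section~2 sets up the logics. Section~3 proves the classification in the presence
of $\wedge$ and $\vee$, and Section~4 uses it, with duality, to classify the
extensions of $\{\vee,\forall,=\}$-\FO. Section~5 treats infinite structures, and
Section~6 lists some remaining questions.

\section{Preliminaries}

Signatures are finite and relational. Structures are non-empty and, except in
Section~5, finite. As in \cite{Martin}, $|A|$ is the domain of $A$, $||A||$ is its
size, and $\overline{A}$ is obtained by complementing every relation. Equality,
when present, is one of the relations of $A$. We write $[E]\in\{0,1\}$ for the
truth value of a statement $E$, and we add truth values modulo~$2$. For a set $X$
and a tuple $\tu{c}$, the set $X\cup\tu{c}$ consists of $X$ and the entries of
$\tu{c}$. All reductions are many-one and use logarithmic space.

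An \emph{operator} on $A$ of \emph{type} $(k_1,\ldots,k_r)$, where $r\geq1$ and
each $k_i\geq0$, is a map
\[ Q:\mathcal{P}(|A|^{k_1})\times\cdots\times\mathcal{P}(|A|^{k_r})
   \rightarrow\{0,1\}. \]
The two subsets of $|A|^0$ are the truth values, so a connective is an operator of
type $(0,\ldots,0)$. Every Lindstr\"om quantifier induces an operator on $A$. We do
not require operators to be invariant under permutations.

Let $\Gamma$ be a finite set of operators. The formulae of $\Gamma$-\FO\ are the
atoms $R(v_1,\ldots,v_m)$ and the expressions
\[ Q(\tu{x}_1.\varphi_1,\ldots,\tu{x}_r.\varphi_r), \]
where $Q\in\Gamma$, each $\varphi_i$ is a formula, and $\tu{x}_i$ is a tuple of
$k_i$ distinct variables, which become bound in $\varphi_i$. They need not occur
there. Under an assignment, this formula has the value $Q(S_1,\ldots,S_r)$, where
$S_i$ is the set of values of $\tu{x}_i$ that satisfy $\varphi_i$. We keep the
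usual notation for connectives and for $r=1$. The problem $\Gamma$-$\MC(A)$ asks
whether a given sentence is true in $A$. Recursive evaluation puts it in \Pspace.

Sentences are written as bracketed strings, without sharing of subformulae. In
logarithmic space we can check their syntax and rename their bound variables apart.
We use Lynch's theorem \cite{Lynch} that variable-free formulae over a fixed finite
set of Boolean functions can be evaluated in \Logspace.

The \emph{dual} of $Q$ is
$Q^*(S_1,\ldots,S_r):=1+Q(\overline{S_1},\ldots,\overline{S_r})$. Replacing every
operator by its dual turns a definition of a relation on $A$ into a definition of
the complementary relation on $\overline{A}$. Hence $\Gamma$-$\MC(A)$ is equivalent
to the complement of $\Gamma^*$-$\MC(\overline{A})$.

We call $\Gamma$ \emph{degenerate} on $A$ if all sentences have the same truth
value; the problem is then in \Logspace. Otherwise we fix a true sentence $\top$
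and a false sentence $\bot$. For $X\subseteq|A|$, let $D_k(X)$ be the set of
relations
\[ \{\tu{c}\in|A|^k : A\models\varphi(\tu{a},\tu{c})\}, \]
where $\varphi$ is a formula and $\tu{a}$ is a tuple over $X$. By substituting
variables, we may take $\tu{a}$ to be any fixed tuple that lists all of $X$. A
relation is \emph{definable} if it lies in some $D_k(\emptyset)$. Let $K$ be the
largest number occurring in the type of an operator of $\Gamma$.

The next lemma compares tuples two at a time, as does the Galois connection of
\cite{MM}.

\begin{lemma}\label{lem:compute}
Suppose $\wedge,\vee\in\Gamma$. Given $A$ and the tables of the operators, we can
decide whether $\Gamma$ is degenerate, and compute $D_k(X)$ for all $X$ and all
$k\leq K$.
\end{lemma}
\begin{proof}
Put $n:=||A||$ and $N:=n^2+K$. Call a formula \emph{narrow} if each of its
subformulae has at most $N$ free variables. Up to renaming, there are finitely many
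pairs consisting of a set of at most $N$ variables and a relation on it. The pairs
realised by narrow formulae of depth at most $d+1$ can be computed from those
realised at depth at most $d$. So we can compute all pairs realised by narrow
formulae.

We claim that every formula $\varphi$ is equivalent to a
$\{\wedge,\vee\}$-combination of narrow formulae whose free variables are among
those of $\varphi$. If $\varphi$ has at most $N$ free variables, this combination
is itself narrow, so the lemma follows from the claim.

We use induction on depth. Suppose first that $\varphi$ has at most $n^2$ free
variables. Its immediate subformulae, if any, have at most $N$ and may be replaced
by narrow ones, which makes $\varphi$ narrow. Now let $\varphi$ be arbitrary. If it
is valid or unsatisfiable on $A$, identify all its free variables and apply the
first case. Otherwise, let $\tu{a}$ satisfy $\varphi$ and let $\tu{b}$ falsify it.
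Group the free variables $v_j$ according to the pair $(a_j,b_j)$, and replace each
by a fixed member of its group. The resulting formula $\varphi_{\tu{a},\tu{b}}$ has
the same depth as $\varphi$ and at most $n^2$ free variables. It is true at
$\tu{a}$ and false at $\tu{b}$. Hence $\varphi$ is equivalent to
$\bigvee_{\tu{a}}\bigwedge_{\tu{b}}\varphi_{\tu{a},\tu{b}}$, and the first case
applies to each $\varphi_{\tu{a},\tu{b}}$.
\end{proof}

\section{Beyond Class III: Logics with $\wedge$ and $\vee$}

Throughout this section $\wedge,\vee\in\Gamma$. Until Section~\ref{sec:class} we
also assume that $\Gamma$ is not degenerate. Each $D_k(X)$ is then closed under
$\cap$ and $\cup$, and contains $\emptyset$ and $|A|^k$.

\subsection{Sections and reachable sets}

Let $D=D_k(X)$ and $g:D\rightarrow\{0,1\}$. For $S,T\in D$, we say that $T$
\emph{covers} $S$ if $S\subsetneq T$ and no member of $D$ lies strictly between
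them. If, in addition, $g(S)\neq g(T)$, then the tuples of $T\setminus S$ are
\emph{pivotal} for $g$. Two tuples are \emph{separated} if some member of $D$
contains exactly one of them. We call $g$
\begin{itemize}
\item \emph{local} if no two of its pivotal tuples are separated;
\item \emph{disjunctive} if $g(S\cup T)=g(S)\vee g(T)$ for all $S,T\in D$;
\item \emph{conjunctive} if $g(S\cap T)=g(S)\wedge g(T)$ for all $S,T\in D$;
\item \emph{affine} if there are $\delta\in\{0,1\}$ and $C\subseteq|A|^k$ such that
$g(S)=\delta+\sum_{\tu{c}\in C}[\tu{c}\in S]$ for all $S\in D$.
\end{itemize}
Disjunctive maps and conjunctive maps are monotone.

\begin{lemma}\label{lem:basic} \
\begin{itemize}
\item[$(i)$] Let $T$ cover $S$, let $\tu{c}\in T\setminus S$ and let $R\in D$. Then
$S\cup(T\cap R)$ is $T$ if $\tu{c}\in R$, and is $S$ otherwise. In particular, no
two tuples of $T\setminus S$ are separated.
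\item[$(ii)$] The value $g(S)$ depends only on which pivotal tuples lie in $S$. So
a local $g$ is constant, or has the form $g(S)=[\tu{c}\in S]+\delta$, where
$\tu{c}$ is any pivotal tuple.
\item[$(iii)$] Let $g$ be non-constant. If $g$ is disjunctive, then $g(S)=1$ iff
$S$ contains some pivotal tuple. If $g$ is conjunctive, then $g(S)=1$ iff $S$
contains every pivotal tuple.
\item[$(iv)$] If $g$ is both disjunctive and conjunctive, or both affine and
monotone, then $g$ is local.
\end{itemize}
\end{lemma}
\begin{proof}
$(i)$ The set $S\cup(T\cap R)$ is in $D$ and lies between $S$ and $T$, so it is one
of them. It contains $\tu{c}$ iff $R$ does.

$(ii)$ Let $S$ and $T$ contain the same pivotal tuples. A chain of covers from
$S\cap T$ to $S$ adds no pivotal tuple, so $g(S)=g(S\cap T)$. Likewise
$g(T)=g(S\cap T)$.

$(iii)$ Let $g$ be disjunctive, so that $g(\emptyset)=0$. If $S$ contains no
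pivotal tuple, then $g(S)=0$ by $(ii)$. Suppose instead that $S$ meets
$T_0\setminus S_0$, where $T_0$ covers $S_0$, $g(S_0)=0$ and $g(T_0)=1$. By $(i)$
we have $T_0\subseteq S_0\cup S$, and so $g(S)=g(S_0\cup S)=1$. The conjunctive
case is dual.

$(iv)$ The first case follows from $(iii)$. In the second, cancel pairs of
unseparated tuples from $C$, so that any two remaining ones are separated. By
$(i)$, a chain of covers from $\emptyset$ to $|A|^k$ adds the members of $C$ one at
a time, and $g$ changes its value each time. Monotonicity therefore leaves at most
one member in $C$. Every cover on which $g$ changes adds this member, so $g$ is
local by $(i)$.
\end{proof}

Take $Q\in\Gamma$ of type $(k_1,\ldots,k_r)$, a position $i$, and relations
$S_j\in D_{k_j}(X)$ for $j\neq i$. The map
\[ g:D_{k_i}(X)\rightarrow\{0,1\},\qquad
   g(S):=Q(S_1,\ldots,S_{i-1},S,S_{i+1},\ldots,S_r) \]
is a \emph{section at $X$}. Let $P(X,Q,i)$ be the set of tuples that are pivotal
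for this map for at least one choice of the $S_j$. The \emph{reachable} sets form
the least family that contains $\emptyset$ and that contains $X\cup\tu{c}$ whenever
it contains $X$ and $\tu{c}$ lies in some $P(X,Q,i)$. From now on, a \emph{section}
means a section at a reachable set.

We call $\Gamma$ \emph{rigid} on $A$ if, for every reachable $X$ and all $Q$ and
$i$, no two tuples of $P(X,Q,i)$ are separated in $D_{k_i}(X)$. If $\Gamma$ is
rigid, then all sections are local.

To see why reachability matters, let $\Gamma=\{\wedge,\vee,\exists\}$, and let $A$
be $\{0,1\}$ with equality and an empty relation. On $D_1(\{0,1\})$ the operator
$\exists$ is not local. However,
$D_1(\{0\})=\{\emptyset,\{0\},\{0,1\}\}$, and there only $0$ is pivotal. The
situation at $\{1\}$ is symmetric. So $\{0,1\}$ is not reachable and $\Gamma$ is
rigid, in agreement with the \Logspace\ bound of \cite{Martin}.

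\subsection{Lower bounds}

We first show that sentences can simulate parameters from a reachable set.

\begin{lemma}\label{lem:isolate}
For each reachable $X$ there are a tuple $\tu{a}$ listing $X$, possibly with
repetitions, a tuple $\tu{u}$ of distinct variables, and an expression
$F_X[\,\cdot\,]$ with a single hole, with the following property. For every formula
$\theta$ whose free variables are among $\tu{u}$, the expression $F_X[\theta]$ is a
sentence, and it is true iff $A\models\theta(\tu{a})$.
\end{lemma}
\begin{proof}
For $X=\emptyset$ take the hole itself. Suppose that we have $\tu{a}$, $\tu{u}$ and
$F_Y$ for $Y$, and let $X=Y\cup\tu{c}$. Here $\tu{c}\in T\setminus S$, where $T$
covers $S$ and $g(S)\neq g(T)$ for a section $g$ at $Y$, given by $Q$, $i$ and
relations $S_j$. Choose formulae $\sigma(\tu{u},\tu{x})$, $\tau(\tu{u},\tu{x})$ and
$\sigma_j(\tu{u},\tu{x}_j)$ that define $S$, $T$ and $S_j$ when $\tu{u}=\tu{a}$.
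For a formula $\theta(\tu{u},\tu{x})$ put
\[ H[\theta]:=Q\bigl(\tu{x}_1.\sigma_1,\ \ldots,\
   \tu{x}.(\sigma\vee(\tau\wedge\theta)),\ \ldots,\ \tu{x}_r.\sigma_r\bigr), \]
with $\theta$ in position $i$. The free variables of $H[\theta]$ are among
$\tu{u}$.

When $\tu{u}=\tu{a}$, the formula $\theta$ defines a member of $D_{k_i}(Y)$. By
Lemma~\ref{lem:basic}$(i)$, the value of $H[\theta]$ at $\tu{a}$ is therefore
$g(T)$ if $A\models\theta(\tu{a},\tu{c})$, and $g(S)$ otherwise. If $g(T)=1$, put
$F_X[\theta]:=F_Y[H[\theta]]$. If $g(T)=0$, then $H$ negates, and we put
$F_X[\theta]:=F_Y[H[H[\theta]]]$. In both cases the new tuples are
$(\tu{a},\tu{c})$ and $(\tu{u},\tu{x})$.
\end{proof}

The lemma allows $\theta$ no further free variables. To nest several uses of it, we
introduce \emph{labelled sentences}. These are built by the operators of $\Gamma$
from $\top$, $\bot$ and \emph{tests}, subject to the following rules. Every
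occurrence of an operator is labelled by a reachable set, which is $\emptyset$
unless we say otherwise. The bound tuples are pairwise disjoint. A test has the
form $U(\tu{x})$ and asserts that $\tu{x}\in U$. Here $\tu{x}$ is the whole
$k$-tuple bound in an enclosing argument of some operator, and $U\in D_k(X)$ for
the label $X$ of that operator. A test is \emph{external} to a subformula that
contains it if its tuple is bound outside that subformula.

\begin{lemma}\label{lem:label}
The truth problem for labelled sentences reduces to $\Gamma$-$\MC(A)$. Moreover,
under any assignment, the $i$th argument of an operator labelled $X$ defines a
member of $D_{k_i}(X)$.
\end{lemma}
\begin{proof}
Give each occurrence of an operator labelled $X$ its own copy of $F_X$, on fresh
variables that include a copy of $\tu{u}$. Replace each test $U(\tu{x})$ on a tuple
bound by this occurrence by a fixed formula in $(\tu{u},\tu{x})$ that defines $U$
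when $\tu{u}=\tu{a}$. Then put the occurrence in the hole of $F_X$. Nothing is
duplicated, and the translation takes logarithmic space.

We show by induction that, however the external tests of a subformula $\psi$ are
replaced by $\top$ and $\bot$, the result and its translation are sentences of the
same truth value. This is immediate for tests and constants. Let
$\psi=Q(\tu{x}_1.\psi_1,\ldots,\tu{x}_r.\psi_r)$ have label $X$, with its external
tests replaced. Set $\tu{u}=\tu{a}$ and $\tu{x}_i=\tu{c}$. Each test on $\tu{x}_i$
now has the same value as its translation, so $\psi_i$ agrees with its translation
by the induction hypothesis. As $\tu{c}$ varies, the two define the same relation,
which thus lies in $D_{k_i}(X)$. Hence the value of $\psi$ is the value at $\tu{a}$
of the formula placed in the hole of $F_X$. That formula has no free variables
outside $\tu{u}$, so Lemma~\ref{lem:isolate} completes the induction. An assignment
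merely fixes the values of the external tests, so the second assertion follows too.
\end{proof}

Let $g$ be the section at $X$ given by $Q$, $i$ and relations $S_j$. We write
$g\,\tu{x}.\psi$ for the formula that applies $Q$, with label $X$, to
$\tu{x}.\psi$ in position $i$ and to $\tu{x}_j.S_j(\tu{x}_j)$ in each other
position. Its value is $g(R)$, where $R$ is the relation that $\psi$ defines.

The next proposition adapts \cite[Lemma~4]{BKMMW}.

\begin{proposition}\label{prop:monotone}
If some monotone section is not conjunctive, then $\Gamma$-$\MC(A)$ is \NP-hard. If
some monotone section is not disjunctive, then it is \coNP-hard. If there are
sections of both kinds, then it is \Pspace-hard.
\end{proposition}
\begin{proof}
For a monotone Boolean function $h(s,t)$ and relations $S,T$, put
$R:=\{\tu{c}:h([\tu{c}\in S],[\tu{c}\in T])=1\}$.

A section $g$ of the first kind has $g(S)=g(T)=1$ and $g(S\cap T)=0$ for some
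$S,T$. If $h(1,0)=1$ or $h(0,1)=1$, then $R$ contains $S$ or $T$. Otherwise
$R\subseteq S\cap T$. Thus $g(R)=h(1,0)\vee h(0,1)$.

A section $g$ of the second kind has $g(S)=g(T)=0$ and $g(S\cup T)=1$ for some
$S,T$. If $h(1,0)=h(0,1)=1$, then $R\supseteq S\cup T$. Otherwise $R$ is contained
in $S$ or in $T$. Thus $g(R)=h(1,0)\wedge h(0,1)$.

Take a prenex quantified Boolean formula with negations only on variables. Replace
the quantifier on each variable $p$ by $g\,\tu{x}_p$, using the first kind for
$\exists$ and the second for $\forall$. Replace the literals $p$ and $\neg p$ by
the corresponding tests $S(\tu{x}_p)$ and $T(\tu{x}_p)$. By induction and the two
identities above, the translation of each subformula is a monotone function of its
external tests, and it agrees with the subformula when the two tests of each
variable take opposite values. So the labelled sentence has the same value as the
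given formula. Now apply Lemma~\ref{lem:label}. Existential, universal and
arbitrary prefixes give problems complete for \NP, \coNP\ and \Pspace,
respectively \cite{Stockmeyer}.
\end{proof}

\begin{proposition}\label{prop:negation}
Suppose that some section is not monotone. Then every $D_k(X)$ is closed under
complement. If, further, some section is not affine, then $\Gamma$-$\MC(A)$ is
\Pspace-hard. If some section is affine but not local, then it is \ParP-hard.
\end{proposition}
\begin{proof}
Let $g_0$ be a section at $Y$ that is not monotone. Then some $T_0$ covers some
$S_0$ with $g_0(S_0)=1$ and $g_0(T_0)=0$. For a fresh $\tu{x}$, the labelled
formula $g_0\,\tu{x}.(S_0(\tu{x})\vee(T_0(\tu{x})\wedge\psi))$ is equivalent to
$\neg\psi$, and it contains $\psi$ once. An ordinary formula $\psi$ is negated by
$F_Y[H[\psi]]$, where $H$ is built from this cover as in Lemma~\ref{lem:isolate}
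and all the added variables are fresh. Indeed, under any assignment to its free
variables, $\psi$ may be replaced there by $\top$ or $\bot$. This proves the first
assertion.

Each $D_k(X)$ is now a Boolean algebra, whose minimal non-empty members we call
\emph{blocks}. A section $g$ is a Boolean function of one bit for each block. Take
distinct blocks $E_1,E_0$ and a union $S$ of other blocks. In a formula $\psi(p)$,
read the Boolean variable $p$ as the test $E_1(\tu{x})$, and put
\[ \mathsf{B}p.\psi:=
   g\,\tu{x}.\bigl(S(\tu{x})\vee((E_1\cup E_0)(\tu{x})\wedge\psi)\bigr). \]
Its value is $f(\psi(1),\psi(0))$, where $f$ is the function of the bits of $E_1$
and $E_0$ obtained from $g$ by fixing the other bits according to $S$.

If $g$ is affine but not local, it depends on at least two bits. We can then
arrange that $f(s,t)=s+t+\delta$. Negating if $\delta=1$, we obtain a quantifier
with value $\psi(1)+\psi(0)$. Applied to all variables of a propositional formula,
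it says that the number of satisfying assignments is odd. Deciding this is
\ParP-complete \cite{PZ}.

If $g$ is not affine, its multilinear polynomial over $\mathbf{Z}_2$ has a monomial
containing two bits $s,t$. Fix the other bits so that the coefficient of $st$ is
$1$. Then $f(s,t)=(s+\delta_1)(t+\delta_0)+\delta$, and by negating we may take
$\delta=0$. If $\delta_1=\delta_0$, then $\forall p\,\psi$ is equivalent to
$\mathsf{B}p.\psi$ or to $\mathsf{B}p.\neg\psi$. Otherwise, exchanging $E_1$ and
$E_0$ if necessary, we have $f(s,t)=s\wedge\neg t$. The formula
\[ \mathsf{B}q.\bigl((\neg p\wedge q)\vee
   ((p\leftrightarrow q)\wedge\psi(p))\bigr) \]
then has the value $\psi(1)$ when $p=1$, and $\neg\psi(0)$ when $p=0$. Prefixing it
with $\mathsf{B}p$ gives $\psi(1)\wedge\psi(0)$. In every case $\forall p\,\psi$ is
expressed with one copy of $\psi$. Together with negation, this translates all
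quantified Boolean formulae. Both hardness results now follow from
Lemma~\ref{lem:label}.
\end{proof}

\begin{proposition}\label{prop:phard}
If all sections are local but $\Gamma$ is not rigid, then $\Gamma$-$\MC(A)$ is
\Ptime-hard.
\end{proposition}
\begin{proof}
For some reachable $X$ there are $\tu{c},\tu{c}'\in P(X,Q,i)$ and
$U\in D_{k_i}(X)$ with $\tu{c}\in U$ and $\tu{c}'\notin U$. By
Lemma~\ref{lem:basic}$(ii)$, two choices $(S_j)$ and $(S'_j)$ of the other
arguments give the sections $[\tu{c}\in S]+\delta$ and $[\tu{c}'\in S]+\delta'$.

For labelled formulae $p$, $q$ and $\psi$, let $\mathsf{B}(p,q;\tu{x}.\psi)$ apply
$Q$, with label $X$, to $\tu{x}.\psi$ in position $i$ and to
\[ \tu{x}_j.\bigl((p\wedge S_j(\tu{x}_j))\vee(q\wedge S'_j(\tu{x}_j))\bigr) \]
in each position $j\neq i$, where $\tu{x}_j$ is fresh. The $i$th argument defines a
member of $D_{k_i}(X)$ by Lemma~\ref{lem:label}. So the value is
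$\psi(\tu{c})+\delta$ when $(p,q)=(1,0)$, and $\psi(\tu{c}')+\delta'$ when
$(p,q)=(0,1)$. For a fresh $\tu{y}$, the formula
\[ \mathsf{L}(p,q;\tu{x}.\psi):=
   \mathsf{B}(p,q;\tu{y}.\mathsf{B}(p,q;\tu{x}.\psi)) \]
therefore has the value $\psi(\tu{c})$ in the first case and $\psi(\tu{c}')$ in the
second.

We reduce from the \Ptime-complete circuit value problem \cite{Ladner}, for NAND
gates in topological order. As in \cite{Goldschlager}, we carry each value together
with its negation. Give each gate $v$ two tuples $\tu{x}_v,\tu{x}'_v$. For an input
gate, let $(p_v,q_v)$ be $(\top,\bot)$ if its value is $1$, and $(\bot,\top)$
otherwise. If $v$ is the NAND of $s$ and $t$, let
\[ p_v:=U(\tu{x}'_s)\vee U(\tu{x}'_t),\qquad q_v:=U(\tu{x}_s)\wedge U(\tu{x}_t). \]
Nest the expressions
$\mathsf{L}(p_v,q_v;\tu{x}_v.\mathsf{L}(q_v,p_v;\tu{x}'_v.\,\cdots))$, with the
first gate outermost, and place $U(\tu{x}_o)$ innermost, where $o$ is the output
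gate. Evaluating from the outside, we find by induction that $U(\tu{x}_v)$ receives
the value of $v$ and $U(\tu{x}'_v)$ its negation. So the sentence has the value of
the circuit. Only the bounded formulae $p_v,q_v$ are copied, each a bounded number
of times, and Lemma~\ref{lem:label} completes the reduction.
\end{proof}

\subsection{Upper bounds}

We evaluate a subformula in a \emph{state} $(X,\alpha)$, where $X$ is reachable and
$\alpha$ assigns elements of $X$ to its free variables. The input sentence starts
with $X=\emptyset$, and atoms are evaluated directly.

Consider $Q(\tu{x}_1.\varphi_1,\ldots,\tu{x}_r.\varphi_r)$ in the state
$(X,\alpha)$, and put $P_i:=P(X,Q,i)$. The relation $S_i$ defined by $\varphi_i$
lies in $D_{k_i}(X)$. Applying Lemma~\ref{lem:basic}$(ii)$ to one argument at a
time gives:
\begin{equation}\label{eq:pivot}
\mbox{on }\textstyle\prod_i D_{k_i}(X)\mbox{, the value }Q(S_1,\ldots,S_r)
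\mbox{ depends only on the sets }S_i\cap P_i.
\end{equation}
For $\tu{c}\in P_i$ the set $X\cup\tu{c}$ is reachable, and $[\tu{c}\in S_i]$ is
the value of $\varphi_i$ in the state $(X\cup\tu{c},\alpha[\tu{x}_i:=\tu{c}])$. We
refer to this evaluation as a \emph{call} to $\varphi_i$ at $\tu{c}$. Since $A$ and
$\Gamma$ are fixed, all the lattices and sections are held in a finite table.

\begin{proposition}\label{prop:upper}
The problem $\Gamma$-$\MC(A)$ is in
\begin{itemize}
\item[$(i)$] \NP, if all sections are disjunctive;
\item[$(ii)$] \coNP, if all sections are conjunctive;
\item[$(iii)$] \ParP, if all sections are affine and every $D_k(X)$ is closed under
complement;
\item[$(iv)$] \Ptime, if all sections are local;
\item[$(v)$] \Logspace, if $\Gamma$ is rigid.
\end{itemize}
\end{proposition}
\begin{proof}
$(i)$ Let $\langle\tu{c}\rangle$ be the least member of $D_{k_i}(X)$ that contains
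$\tu{c}$. For each $i$, guess either $T_i:=\emptyset$ or
$T_i:=\langle\tu{c}_i\rangle$ with $\tu{c}_i\in P_i$. Accept if
$Q(T_1,\ldots,T_r)=1$ and, for each $\tu{c}_i$ guessed, the call to $\varphi_i$ at
$\tu{c}_i$ accepts. Each subformula is called at most once, so this takes
polynomial time.

If the procedure accepts, then $T_i\subseteq S_i$ for all $i$, and monotonicity
gives $Q(S_1,\ldots,S_r)=1$. Conversely, suppose that $Q(S_1,\ldots,S_r)=1$. We
replace the $S_i$ one at a time, keeping the value $1$. If the current section in
position $i$ is constant, replace $S_i$ by $\emptyset$. Otherwise, by
Lemma~\ref{lem:basic}$(iii)$, $S_i$ contains a tuple $\tu{c}_i$ pivotal for that
section, and may be replaced by $\langle\tu{c}_i\rangle$. This yields an accepting
guess.

$(ii)$ The logic $\Gamma^*$ on $\overline{A}$ has the same pivotal tuples and the
same reachable sets, and its sections are disjunctive. Apply $(i)$.

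$(iii)$ Write $Q$ on $\prod_i D_{k_i}(X)$ as a multilinear polynomial over
$\mathbf{Z}_2$, with one bit for each block of each argument. No monomial contains
two bits of the same argument, since otherwise some section would not be affine.
The function depends on every bit that occurs, so the block of such a bit lies in
the corresponding $P_i$.

Guess a monomial, rejecting if there is none. For each of its bits, call the
relevant $\varphi_i$ at a fixed tuple of the block, and accept if all these calls
accept. By induction, the number of accepting computations is congruent modulo $2$
to the value of the formula. Again each subformula is called at most once in a
computation.

$(iv)$ We use the standard distinction between heavy and light children
(compare \cite{ST}). Let $\varphi_i$ be a longest argument. For every $j\neq i$,
call $\varphi_j$ at all tuples of $P_j$, and look up some $T_j\in D_{k_j}(X)$ with
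$T_j\cap P_j=S_j\cap P_j$. By (\ref{eq:pivot}), the required value is $g(S_i)$,
where $g$ is the section given by the $T_j$. As $g$ is local, at most one call to
$\varphi_i$ determines it.

Passing to an argument other than the chosen longest one at least halves the
length. So each subformula of an input of length $m$ is called at most
$(||A||^K)^{\log_2m}$ times, which is polynomial in $m$.

$(v)$ Fix one tuple $\tu{c}_i$ in each non-empty $P(X,Q,i)$. By (\ref{eq:pivot})
and rigidity, $Q$ acts on $\prod_i D_{k_i}(X)$ as a Boolean function $f_{X,Q}$ of
the bits $[\tu{c}_i\in S_i]$. Arguments with $P_i=\emptyset$ may be discarded.
Every remaining subformula is called in just one state.

The set $X$ of that state is computed by a finite automaton, which reads the pairs
$(Q,i)$ on the path from the root. The value of a variable is determined by the set
$X$ at the operator that binds it, and by its place in that operator. Hence we can
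evaluate each remaining atom, and replace each remaining operator by its $f_{X,Q}$,
in logarithmic space. Lynch's theorem applies to the result.
\end{proof}

\subsection{The classification}\label{sec:class}

\begin{theorem}\label{thm:six}
Let $A$ be a finite relational structure, and let $\Gamma$ be a finite set of
operators on $A$ that contains $\wedge$ and $\vee$. Then $\Gamma$-$\MC(A)$ falls
into one of six cases.
\begin{itemize}
\item If $\Gamma$ is degenerate or rigid, then it is in \Logspace.
\item Otherwise, if all sections are local, then it is \Ptime-complete.
\item Otherwise, it is
  \begin{itemize}
  \item[] \NP-complete, if all sections are disjunctive;
  \item[] \coNP-complete, if all sections are conjunctive;
  \item[] \ParP-complete, if all sections are affine;
  \item[] \Pspace-complete, if none of these three conditions holds.
  \end{itemize}
\end{itemize}
The case can be computed from $A$ and the tables of the operators.
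\end{theorem}
\begin{proof}
The first two cases follow from Propositions~\ref{prop:phard}
and~\ref{prop:upper}. So let $\Gamma$ be non-degenerate, and let $g$ be a section
that is not local. By Lemma~\ref{lem:basic}$(iv)$, $g$ has at most one of the
properties of being disjunctive, conjunctive and affine.

If all sections are disjunctive, then $g$ is monotone and not conjunctive, and
Propositions~\ref{prop:monotone} and~\ref{prop:upper}$(i)$ apply. The conjunctive
case is symmetric. If all sections are affine, then $g$ is not monotone, and
Propositions~\ref{prop:negation} and~\ref{prop:upper}$(iii)$ apply. In the last
case, \Pspace-hardness follows from Proposition~\ref{prop:monotone} if all sections
are monotone, and from Proposition~\ref{prop:negation} if not.

By Lemma~\ref{lem:compute}, we can test for degeneracy and list the reachable sets
and their sections. All the conditions are then finite checks.
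\end{proof}

\begin{corollary}
In Theorem~\ref{thm:six}, suppose that every operator other than a connective takes
a single formula. Then the \Ptime-complete case does not arise. If, in addition,
all operators are monotone, then $\Gamma$-$\MC(A)$ is in \Logspace\ or is complete
for \NP, \coNP\ or \Pspace.
\end{corollary}
\begin{proof}
An operator with $r=1$ has one section at each $X$, and only the empty tuple can be
pivotal for a connective. So locality implies rigidity. The second assertion
follows from Lemma~\ref{lem:basic}$(iv)$.
\end{proof}

For $\Gamma=\{\wedge,\vee,\exists,\forall\}$ this is the tetrachotomy of \cite{MM}.
The corollary gives the same four classes for $\wedge$, $\vee$ and any set of
counting quantifiers $\exists^{\geq j}$, with or without equality.

All six cases occur, with Lindstr\"om quantifiers, on the structure with domain
$\{0,1\}$ and the single relation $U=\{1\}$. Let $\mathsf{Pair}$, of type $(1,1)$,
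say that $\varphi(x)$ and $\psi(y)$ hold for some distinct $x,y$. Let
$\exists^{\neq}$ and $\forall^{\neq}$, of type $(2)$, say that $\varphi(x,y)$ holds
for some, respectively all, distinct $x,y$. Let $\mathsf{Odd}$ say that an odd
number of $x$ satisfy $\varphi(x)$.
\[
\begin{array}{ll}
\Gamma\setminus\{\wedge,\vee\} & \Gamma\mbox{-}\MC(A)\\ \hline
\{\exists,\forall\} & \mbox{in }\Logspace\\
\{\exists,\mathsf{Pair}\} & \Ptime\mbox{-complete}\\
\{\exists^{\neq}\} & \NP\mbox{-complete}\\
\{\forall^{\neq}\} & \coNP\mbox{-complete}\\
\{\mathsf{Odd}\} & \ParP\mbox{-complete}\\
\{\exists,\mathsf{Odd}\} & \Pspace\mbox{-complete}
\end{array}
\]
None of these logics is degenerate. In the first two rows every definable relation
is closed upwards in the order $0<1$. So each $D_1(X)$ is the chain
$\emptyset\subset\{1\}\subset\{0,1\}$, and all sections are local. The first logic
is therefore rigid. The second is not: fixing one argument of $\mathsf{Pair}$ to
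$\{1\}$ makes $0$ pivotal, while fixing it to $\{0,1\}$ makes $1$ pivotal. The
operator $\exists^{\neq}$ is disjunctive and $\forall^{\neq}$ is conjunctive, and
the relations $U(x)$ and $U(y)$ show that neither is local. Finally,
$\mathsf{Odd}$ is affine and takes the values $0,1,0$ along the chain. In its
presence every subset is definable, so $\exists$ is not affine.

\section{Beyond Class II: Extensions of $\{\vee,\forall,=\}$-\FO}

We work with the dual logic. In the next two propositions, therefore,
$\wedge,\exists\in\Gamma$ and disequality is a relation of $A$. The Boolean classes
and the definability theorems that we quote are stated in the Appendix.

\begin{proposition}\label{prop:boolean}
Let $||A||=2$. If the definable relations are all bijunctive, or are all affine,
then $\Gamma$-$\MC(A)$ is in \Ptime.
\end{proposition}
\begin{proof}
Working upwards from the atoms, we compute a description of the relation defined by
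each subformula. If there are $m$ free variables, the description is the set of all
implied clauses with at most two literals in the bijunctive case, and a system of
at most $m+1$ linear equations in the affine case. Its size is polynomial in $m$,
whatever the depth of the subformula. Atoms are handled by a table.

Consider $\varphi(\tu{z})=Q(\tu{x}_1.\varphi_1,\ldots,\tu{x}_r.\varphi_r)$. Its
value is a fixed Boolean function of the boundedly many statements
$\varphi_i(\tu{c},\tu{z})$, where $\tu{c}\in|A|^{k_i}$. We obtain a description of
each statement by substituting $\tu{c}$. Run through all patterns of truth values
that $Q$ accepts, and all ways of choosing one violated clause or equation for each
statement that the pattern makes false. There are polynomially many choices.

The negation of a clause is a conjunction of literals, and the negation of a linear
equation over $\mathbf{Z}_2$ is a linear equation. So we have written the relation
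of $\varphi$ as a union of polynomially many pieces, each given by a $2$-CNF or by
a linear system. In the bijunctive case, a clause is implied by $\varphi$ iff every
piece implies it, which we test by $2$-satisfiability. In the affine case, the
union is affine by hypothesis. It is thus the affine hull of the pieces, which we
compute by Gaussian elimination.
\end{proof}

\begin{proposition}\label{prop:full}
Let $||A||\geq3$, or let $||A||=2$ and suppose that the definable relations are
neither all bijunctive nor all affine. If every operator of $\Gamma$ is disjunctive
in each argument, on all relations and for all values of the other arguments, then
$\Gamma$-$\MC(A)$ is \NP-complete. Otherwise it is \Pspace-complete.
\end{proposition}
\begin{proof}
Let $\tu{a}$ list $|A|$ without repetition. Every relation on $|A|$ is definable
with the parameters $\tu{a}$. For $||A||\geq3$ this is
Theorem~\ref{thm:clique}. For $||A||=2$ it follows from
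Theorem~\ref{thm:schaefer}, applied to the definable relations, since disequality
is neither Horn nor dual Horn.

We next remove the parameters. Let $\omega(\tu{u})$ define the intersection of the
finitely many definable relations that contain $\tu{a}$. Suppose that
$\omega(\tu{b})$ holds. The entries of $\tu{b}$ are distinct, so
$\tu{b}=\pi(\tu{a})$ for a permutation $\pi$. Every tuple is made of entries of
$\tu{a}$, so substitution of variables shows that $\pi$ maps each definable
relation into itself, and hence onto itself. Thus $\tu{a}$ and $\tu{b}$ satisfy the
same formulae, and $\exists\tu{u}\,(\omega\wedge\theta)$ is true iff
$\theta(\tu{a})$ is. It follows that $\Gamma$-$\MC(A')$ reduces to
$\Gamma$-$\MC(A)$ for every expansion $A'$ of $A$ by finitely many relations. We
may therefore use any fixed relations as atoms.

Now let $A^+$ be the expansion of $A$ by all singletons, and put
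$\Gamma^+:=\Gamma\cup\{\vee\}$. We reduce $\Gamma^+$-$\MC(A^+)$ to
$\Gamma$-$\MC(A)$. Fix an element $0$ of $A$. For each formula $\varphi$ of
$\Gamma^+$-\FO\ and each fresh variable $e$, we construct a formula $\varphi^e$ of
$\Gamma$-\FO\ that is equivalent to $(e=0)\vee\varphi$. Below, an expression in
braces stands for a single atom, taken from a finite list of fixed relations.
\begin{itemize}
\item For an atom $\varphi$, let $\varphi^e:=\{e=0\vee\varphi\}$.
\item For $\varphi=\varphi_1\vee\varphi_2$, let
\[ \varphi^e:=\exists e_1\exists e_2\,
   \bigl(\{e=0\vee e_1\neq0\vee e_2\neq0\}\wedge
   \varphi_1^{e_1}\wedge\varphi_2^{e_2}\bigr). \]
\item For $\varphi=Q(\tu{x}_1.\varphi_1,\ldots,\tu{x}_r.\varphi_r)$ with any other
$Q$, let $\varphi^e:=\{e=0\}$ if $Q$ is identically $0$. Otherwise, fix
$T_1,\ldots,T_r$ with $Q(T_1,\ldots,T_r)=1$, and replace each $\varphi_i$ by
$\{e\neq0\vee\tu{x}_i\in T_i\}\wedge\varphi_i^e$. This formula defines $T_i$ when
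$e=0$, and is equivalent to $\varphi_i$ when $e\neq0$.
\end{itemize}
No subformula is duplicated, and a sentence $\varphi$ is equivalent to
$\exists e\,(\{e\neq0\}\wedge\varphi^e)$. The converse reduction is trivial, so the
two problems are equivalent.

Apply Theorem~\ref{thm:six} to $\Gamma^+$ on $A^+$. This logic is not degenerate,
and $D_k(\emptyset)$ contains every $k$-ary relation. The section of $\exists$ at
$\emptyset$ is not local, conjunctive or affine. So the problem is \NP-complete if
all sections are disjunctive, and \Pspace-complete if not. The sections of $\vee$
are disjunctive, so this is the stated criterion.
\end{proof}

\begin{theorem}\label{thm:three}
Let $A$ be a finite relational structure with equality, and let $\Gamma$ be a
finite set of operators on $A$ that contains $\vee$ and $\forall$. Then
$\Gamma$-$\MC(A)$ is in \Ptime, \coNP-complete or \Pspace-complete, as follows.
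\begin{itemize}
\item If $||A||=1$, then it is in \Logspace.
\item If $||A||=2$, and the complements of the definable relations are all
bijunctive or are all affine, then it is in \Ptime.
\item In all other cases, it is
  \begin{itemize}
  \item[] \coNP-complete, if every $Q\in\Gamma$ satisfies
  \[ Q(\ldots,S\cap T,\ldots)=Q(\ldots,S,\ldots)\wedge Q(\ldots,T,\ldots) \]
  in each argument, for all relations on $|A|$;
  \item[] \Pspace-complete, otherwise.
  \end{itemize}
\end{itemize}
\end{theorem}
\begin{proof}
On one element, every atom is a truth constant and every operator acts as a
connective, so Lynch's theorem applies. For the other cases, apply
Propositions~\ref{prop:boolean} and~\ref{prop:full} to $\Gamma^*$ on
$\overline{A}$.
\end{proof}

Taking $\Gamma=\{\vee,\forall\}$ recovers the dichotomy of \cite{Martin} for
$\{\vee,\forall,=\}$-\FO.

\section{Infinite Structures}

Our upper bounds rely on there being finitely many reachable sets. On infinite
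structures we obtain only a gap, and only for quantifiers that take one formula.
The proof follows the plan of \cite[Section~3]{BKMMW}, with
Proposition~\ref{prop:negation} covering the quantifiers that are not monotone.

\begin{theorem}\label{thm:infinite}
Let $A$ be a structure of any cardinality, over a finite relational signature. Let
$\Gamma$ consist of $\wedge$, $\vee$ and finitely many operators that each take a
single formula. Then $\Gamma$-$\MC(A)$ is in \Logspace, or is hard for at least one
of \NP, \coNP\ and \ParP.
\end{theorem}
\begin{proof}
We may assume that $\Gamma$ is not degenerate. A prefix
$\pi=Q_1\tu{x}_1\cdots Q_m\tu{x}_m$, on distinct variables, induces a map $g_\pi$
from the lattice of definable relations in those variables to $\{0,1\}$. Call
$g_\pi$ \emph{tame} if $g_\pi$ or $1+g_\pi$ is both disjunctive and conjunctive.

Suppose that some $g_\pi$ is not tame. The constructions in
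Propositions~\ref{prop:monotone} and~\ref{prop:negation} use a map only on a finite
lattice. They yield ordinary sentences if we read $g\,\tu{x}$ as a prefix and each
test as a defining formula. If all prefixes induce monotone maps, the first
construction gives \NP-hardness or \coNP-hardness. Otherwise negation is definable,
as in the second. Finitely many relations witness that $g_\pi$ is not tame. They
generate a finite Boolean algebra of definable relations, on which $g_\pi$ depends
on the bits of at least two blocks. The second construction then gives
\ParP-hardness or \Pspace-hardness.

Now suppose that every $g_\pi$ is tame. For $Q$ of type $(k)$, define a unary
Boolean function by $Q^0(0):=Q(\emptyset)$ and $Q^0(1):=Q(|A|^k)$. Call a
subformula $\varphi$ of the input \emph{live} if $Q^0$ is non-constant for every
quantifier $Q$ above it. Let $\pi$ be the prefix formed by these quantifiers. Then
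$g_\pi(\bot)\neq g_\pi(\top)$, so $g_\pi+g_\pi(\bot)$ is both disjunctive and
conjunctive. Put $\mathrm{val}(\varphi):=g_\pi(\varphi)+g_\pi(\bot)$. This value
commutes with $\wedge$ and $\vee$, and at the root it is the truth value of the
input.

Let $\varphi=Q\tu{x}\,\psi$ be live. Put $b:=\mathrm{val}(\psi)$ if $\psi$ is live.
Otherwise $g_{\pi Q\tu{x}}$ agrees on $\bot$ and $\top$, so it is constant by
tameness, and we put $b:=0$. In both cases, reading truth values as $\bot$ and
$\top$, we have
\[ g_\pi(\varphi)=g_{\pi Q\tu{x}}(\psi)=g_{\pi Q\tu{x}}(b)=g_\pi(Q^0(b)). \]
Hence $\mathrm{val}(\varphi)=Q^0(b)$.

It remains to evaluate a live atom. Only boundedly many quantifiers of its prefix
bind a variable of the atom, and each of the others acts as the identity or as
negation. So its value is determined by its relation symbol, the binding
quantifiers, the places at which they bind, and the parity of the number of
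negations before, between and after them. These data take finitely many values, and
they can be found in logarithmic space. A finite table and Lynch's theorem finish
the evaluation.
\end{proof}

\section{Further Work}

Theorem~\ref{thm:six} should not be expected to hold without a hypothesis on the
connectives. The logic $\{\wedge,\exists,\forall\}$-\FO\ gives the quantified CSP,
which has $\mathsf{DP}$-complete and $\Theta_2^{\mathsf{P}}$-complete cases
\cite{ZM}, and our theorems do not classify it. Logics with arbitrary quantifiers
and only affine connectives are also left open.

The decision procedure that comes from Lemma~\ref{lem:compute} is an exhaustive
one. For $\{\wedge,\vee,\exists,\forall\}$-\FO\ it is \NP-hard to determine which
case applies \cite{MM}, and we do not know the exact complexity of this task for
arbitrary operators. Finally, it would be interesting to know on which infinite
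structures the lower bounds of Theorem~\ref{thm:infinite} can be completed to a
full classification.

\begin{thebibliography}{99}

\bibitem{ABB}
{\sc Asimi, K., Barto, L., and Butti, S.}
\newblock Fixed-template promise model checking problems.
\newblock In {\em CP\/} (2022). arXiv:2205.04787.

\bibitem{BHR}
{\sc Bodirsky, M., Hermann, M., and Richoux, F.}
\newblock Complexity of existential positive first-order logic.
\newblock {\em J. Logic Comput. 23\/} (2013). arXiv:1011.4757.

\bibitem{BKMMW}
{\sc Bodirsky, M., Kozik, M., Madelaine, F., Martin, B., and Wrona, M.}
\newblock Model-checking positive equality free logic on a fixed structure
(direttissima).
\newblock arXiv:2408.13840, 2024.

\bibitem{Bulatov}
{\sc Bulatov, A.}
\newblock A dichotomy theorem for nonuniform CSPs.
\newblock In {\em FOCS\/} (2017).

\bibitem{Geiger}
{\sc Geiger, D.}
\newblock Closed systems of functions and predicates.
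\newblock {\em Pacific J. Math. 27\/} (1968).

\bibitem{Goldschlager}
{\sc Goldschlager, L.}
\newblock The monotone and planar circuit value problems are log space complete
for P.
\newblock {\em SIGACT News 9\/} (1977).

\bibitem{GL}
{\sc Greenwell, D., and Lov\'asz, L.}
\newblock Applications of product colouring.
\newblock {\em Acta Math. Acad. Sci. Hungar. 25\/} (1974).

\bibitem{HR}
{\sc Hermann, M., and Richoux, F.}
\newblock On the computational complexity of monotone constraint satisfaction
problems.
\newblock In {\em WALCOM\/} (2009).

\bibitem{Ladner}
{\sc Ladner, R.}
\newblock The circuit value problem is log space complete for P.
\newblock {\em SIGACT News 7\/} (1975).

\bibitem{Lewis}
{\sc Lewis, H.}
\newblock Satisfiability problems for propositional calculi.
\newblock {\em Math. Systems Theory 13\/} (1979).

\bibitem{Lindstrom}
{\sc Lindstr\"om, P.}
\newblock First order predicate logic with generalized quantifiers.
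\newblock {\em Theoria 32\/} (1966).

\bibitem{Lynch}
{\sc Lynch, N.}
\newblock Log space recognition and translation of parenthesis languages.
\newblock {\em J. ACM 24\/} (1977).

\bibitem{MM}
{\sc Madelaine, F., and Martin, B.}
\newblock On the complexity of the model checking problem.
\newblock {\em SIAM J. Comput. 47\/} (2018), 769--797.

\bibitem{Martin}
{\sc Martin, B.}
\newblock Dichotomies and duality in first-order model checking problems.
\newblock arXiv:cs/0609022, 2006.

\bibitem{MMS}
{\sc Martin, B., Madelaine, F., and Stacho, J.}
\newblock Constraint satisfaction with counting quantifiers.
\newblock {\em SIAM J. Discrete Math. 29\/} (2015).

\bibitem{PZ}
{\sc Papadimitriou, C., and Zachos, S.}
\newblock Two remarks on the power of counting.
\newblock In {\em 6th GI Conference on Theoretical Computer Science\/} (1983).

\bibitem{Post}
{\sc Post, E.}
\newblock {\em The Two-Valued Iterative Systems of Mathematical Logic}.
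\newblock Princeton University Press, 1941.

\bibitem{Schaefer}
{\sc Schaefer, T.}
\newblock The complexity of satisfiability problems.
\newblock In {\em STOC\/} (1978).

\bibitem{ST}
{\sc Sleator, D., and Tarjan, R.}
\newblock A data structure for dynamic trees.
\newblock {\em J. Comput. System Sci. 26\/} (1983).

\bibitem{Stockmeyer}
{\sc Stockmeyer, L.}
\newblock The polynomial-time hierarchy.
\newblock {\em Theoret. Comput. Sci. 3\/} (1977).

\bibitem{Vardi}
{\sc Vardi, M.}
\newblock The complexity of relational query languages.
\newblock In {\em STOC\/} (1982).

\bibitem{Zhuk}
{\sc Zhuk, D.}
\newblock A proof of the CSP dichotomy conjecture.
\newblock {\em J. ACM 67\/} (2020).

\bibitem{ZM}
{\sc Zhuk, D., and Martin, B.}
\newblock QCSP monsters and the demise of the Chen conjecture.
\newblock {\em J. ACM 69\/} (2022).

\end{thebibliography}

\section{Appendix: Two Definability Theorems}

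A relation on $\{0,1\}$ is \emph{bijunctive} if it is the solution set of a
conjunction of clauses with at most two literals each. It is \emph{Horn} if it is
the solution set of a conjunction of clauses with at most one positive literal
each, and \emph{dual Horn} if the same holds with negative in place of positive. It
is \emph{affine} if it is the solution set of a linear system over $\mathbf{Z}_2$.
Empty relations and truth values belong to all four classes.

\begin{theorem}[Schaefer \cite{Schaefer}]\label{thm:schaefer}
Suppose that a set of relations on $\{0,1\}$ is contained in none of these four
classes. Then every relation on $\{0,1\}$ can be defined from it using $\wedge$,
$\exists$ and the constants $0$ and $1$.
\end{theorem}

\begin{theorem}[from \cite{Geiger,GL}]\label{thm:clique}
On a set of $n\geq3$ elements, every relation can be defined from disequality using
$\wedge$, $\exists$ and constants for the elements.
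\end{theorem}

The second statement combines two standard facts. By \cite{GL}, for $n\geq3$, every
homomorphism from a finite power of the clique $K_n$ to $K_n$ depends on one
coordinate. Those that also preserve the constants are therefore projections. By
\cite{Geiger}, a non-empty relation that is preserved by all homomorphisms from the
finite powers of a finite structure to that structure is definable in it using
$\wedge$, $\exists$ and equality. Equality can be eliminated, because $x=y$ holds
iff some $n-1$ distinct elements all differ from both $x$ and $y$. The empty
relation is defined by $x\neq x$.

\end{document}
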